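# Offline Reinforcement Learning with Expert-Level Differential Privacy: Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) data are often logged by experts (e.g., physicians) who follow different unknown policies and contribute many trajectories each. Sharma et al. (2024) introduced differential privacy at the level of an expert, but the accuracy attainable under this constraint has remained open. We determine it for realizable model classes. Our algorithm satisfies pure expert-level $\epsilon$-DP, allows continuous states and actions, never queries the experts' policies, and has an instance-dependent learning bound. The resulting minimax rates are tight up to a logarithmic factor in $1/\epsilon$, and they show a phase transition. If coverage of the optimal policy survives the removal of about $\log|\mathcal M|/\epsilon$ experts, where $\mathcal M$ is the model class, then the cost of privacy vanishes as the experts log more data. Below this threshold, more data per expert does not reduce that cost.

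## 1 Introduction

A medical dataset describes its doctors as well as its patients. Each patient accounts for one trajectory of conditions, treatments and outcomes. A doctor may account for thousands, which together reveal how she practices. A policy trained by offline RL can expose this information even when every single trajectory is protected.

For this reason, Sharma et al. (2024) proposed *expert-level* differential privacy (DP). There are $m$ experts with $N$ trajectories each, and the output must be insensitive to the whole contribution of any one expert. Their algorithm is private and performs well in experiments, but it has no sub-optimality bound. It also requires discrete actions, query access to the experts' policies, and a positive lower bound on all action probabilities. They list removing the first and third requirements as future work.

Trajectory-level results give only a weak answer. By group privacy, one may run the algorithm of Qiao and Wang (2022) with budget $\epsilon/N$. Its privacy term then scales as $1/(\epsilon m)$, however large $N$ is. We ask when this floor can be avoided, and what the best rate is.

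**Our contributions.** Let $L$ be the log-cardinality of the model and policy classes and $H$ the horizon, and normalize the total reward to $[0,1]$. Let $C$ bound the concentrability of the optimal policy after *any $k$ experts are removed*.

- We design DP-PMT (Algorithm 1), a pessimistic algorithm that is $\epsilon$-DP at the expert level and needs none of the three requirements above. To our knowledge, its guarantee (Theorem 3.2) is the first for this problem beyond group privacy.
- We determine the minimax sub-optimality (Theorems 4.1 and 5.1, and Table 1). DP-PMT attains it without knowing $C$ or $k$.
- We show that, on every instance, DP-PMT certifies nearly as much value as any private method can certify for a given policy at high confidence. This holds even against methods that are given the experts' policies (Theorem 5.2).

| Redundancy of coverage | Minimax sub-optimality (capped at 1) |
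|---|---|
| $k\ll L/\epsilon$ | $\sqrt{\dfrac{CL}{mN}}+\dfrac{HCL}{\epsilon m}$ |
| $k\gg L/\epsilon$ | $\sqrt{\dfrac{CL}{mN}}+\dfrac{L}{\epsilon m}\sqrt{\dfrac{C\min\{C,m/k\}}{N}}+\dfrac{HCL}{\epsilon mN}$ |

*Table 1: Rates under expert-level $\epsilon$-DP. In the upper bounds and their threshold on $k$, $\epsilon$ is replaced by $\epsilon/\log(2/\epsilon)$. Only absolute constants are hidden.*

**Related work.** Private offline RL has mostly been studied at the trajectory level, for evaluation (Balle et al., 2016; Xie et al., 2019) and for learning (Qiao and Wang, 2022; Rio et al., 2024). Like Qiao and Wang, we absorb the error due to privacy into the pessimism, so that the leading term is unchanged. Our non-private baseline is model-based pessimism (Uehara and Sun, 2022; Wang et al., 2025). Appendix B discusses user-level DP and the origins of our tools.

**A remark on technical novelty.** Optimal private tests clip a likelihood ratio and correct the resulting bias using the two hypothesized laws (Canonne et al., 2019). Here those laws depend on the expert's policy, which is unknown and is itself the secret. We instead clip and recenter one transition at a time, at logarithmically many scales. Each correction then involves only the transition models. The resulting test is nearly optimal for all behavior policies at once (Lemma C.2).

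## 2 Problem Setup

**Markov decision process.** The state and action spaces are standard Borel, the horizon is $H$, and the initial state is fixed. A *model* $M$ assigns to each $x=(h,s,a)$ a law $P^M(\cdot\mid x)$ for the outcome $y=(r,s')$, where $r\in[0,1]$.

We normalize the total reward. In every model, from every step and state, and under every policy, the remaining rewards sum to at most 1 almost surely. If only the per-step rewards are bounded by 1, our bounds should be multiplied by $H$.

We write $v^\pi_M$ for the value of policy $\pi$ in $M$. The true model is $M^\star$. In it, $\pi$ has value $v^\pi$, value functions $V_h^\pi,Q_h^\pi$, and state-action occupancy $d_h^\pi$. A Markov policy is *optimal* if $Q_h^\pi(s,a)\le V_h^\pi(s)$ for all $h,s,a$.

**Offline setting and the goal.** Expert $i\in[m]$ draws $N$ independent trajectories from $M^\star$ using an unknown policy $\mu_i$, independently of the other experts. The policy may be deterministic or history-dependent. Her *record* $z_i$ lists her $NH$ transitions $(x_t,y_t)$ in order, and $\mathbb P_i^M$ denotes its law under $M$. The goal is to compete with the policies in a finite class $\Pi$ of Markov policies, such as one optimal policy for each model.

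### 2.1 Assumptions on the model and on coverage

**Assumption 2.1 (Realizability).** The learner knows a finite class $\mathcal M$ that contains $M^\star$.

Remark 4.2 treats infinite classes.

**Definition 2.2 (Trimmed concentrability).** For $0\le k<m$, let $C_k(\pi)$ be the least $C$ such that, as measures,
$$d_h^\pi\le \frac Cm\sum_{i\in I}d_h^{\mu_i}\qquad\text{for all }h\text{ and all }I\subseteq[m]\text{ with }|I|\ge m-k .$$
If there is no such $C$, set $C_k(\pi)=\infty$.

Thus $C_0$ is the usual single-policy concentrability of the pooled data. No single expert needs to cover $\pi$. For example, if the experts form groups of at least $2k$ members who share a policy, then $C_k\le 2C_0$.

### 2.2 Differential privacy at the expert level

**Definition 2.3 (Expert-level DP).** Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if, for all neighbors $Z,Z'$ and events $E$,
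$$\Pr[\mathcal A(Z)\in E]\le e^\epsilon\Pr[\mathcal A(Z')\in E]+\delta .$$
When $\delta=0$ we say $\epsilon$-DP.

In this definition a record is any finite list of transitions. It may be empty, so adding or removing an expert is included. Throughout, $0<\epsilon\le1$, and $\lesssim$ hides absolute constants.

The next quantity measures how much evidence one expert can contribute privately.

**Definition 2.4 (Private divergence).** For laws $P,P'$, put $R=(P+P')/2$ and $W=dP/dR-1\in[-1,1]$. For $0<b\le1$, define
$$\mathsf D_b(P,P')=\mathbb E_R\min\{W^2,\,b|W|\},\qquad \mathcal D_b(M)=\sum_{i=1}^m\mathsf D_b(\mathbb P_i^{M^\star},\mathbb P_i^M).$$
The *pessimistic value* of $\pi$ at radius $\Gamma\ge0$ is
$$\underline v^\pi(b,\Gamma)=\min\{v_M^\pi: M\in\mathcal M,\ \mathcal D_b(M)\le\Gamma\}.$$

Note that $\mathsf D_b$ is symmetric and at most $b$. As $N\to\infty$, $\mathcal D_b(M)/b$ tends to the number of experts whose trajectory laws differ under $M$ and $M^\star$.

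## 3 Results under arbitrary experts: DP-PMT (Algorithm 1)

Fix a failure probability $\beta\in(0,1)$ and set
$$L=\log\frac{2|\Pi||\mathcal M|}{\beta},\qquad J=\Big\lceil2\log_2\frac4\epsilon\Big\rceil,\qquad \epsilon_0=\frac\epsilon J,\qquad b_j=2^j\epsilon_0\quad(0\le j<J).$$
Then $\epsilon_0\le1/4$. Also $b_{J-1}\ge1$, because $2^{J/2}\ge\max\{J,4/\epsilon\}$.

**Private model-based components.** Let $p^M(y\mid x)\in[0,1]$ be the density of $P^M(\cdot\mid x)$ with respect to $\sum_{M'\in\mathcal M}P^{M'}(\cdot\mid x)$. Given two models $M,M'$ and a record $z=(x_t,y_t)_{t\le n}$, let
$$\Lambda_t=\prod_{l\le t}p^M(y_l\mid x_l),\qquad \Lambda'_t=\prod_{l\le t}p^{M'}(y_l\mid x_l),\qquad W_t=\frac{\Lambda_t-\Lambda_t'}{\Lambda_t+\Lambda_t'}.$$
Here $W_0=0$, and $W_t=W_{t-1}$ if the denominator vanishes. Put $\Delta_t=W_t-W_{t-1}$. Let $\mathsf E_t$ denote integration over $y_t$, with $x_t$ and the past held fixed, against
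$$\tfrac{1+W_{t-1}}2P^M(\cdot\mid x_t)+\tfrac{1-W_{t-1}}2P^{M'}(\cdot\mid x_t).\tag{1}$$

For a scale $b>0$, let $c_t$ be $\Delta_t$ clipped to $[-b,b]$, and define
$$U_0^b=0,\qquad U_t^b=U_{t-1}^b+\mathbf 1\{|U^b_{t-1}|<b\}\,(c_t-\mathsf E_tc_t).\tag{2}$$
The evidence of the record for $M$ against $M'$ is
$$T_{M,M'}(z)=\frac{\epsilon_0}8\sum_{j=0}^{J-1}\frac{U_n^{b_j}}{b_j}.\tag{3}$$
No behavior policy appears in (1)–(3).

**Remark 3.1 (Why recentering is needed).** Clipping alone can reverse the evidence. The log-likelihood ratio of $\mathrm{Ber}(2p)$ to $\mathrm{Ber}(p)$, clipped to $[-\epsilon,\epsilon]$ with $\epsilon<1/2$, has mean $(2\epsilon-1)p+O(p^2)$ under $\mathrm{Ber}(2p)$. This is negative for small $p$.

> **Algorithm 1: Differentially Private Pessimism via Martingale Tests (DP-PMT)**
>
> 1. **Input:** records $z_1,\dots,z_m$, classes $\mathcal M$ and $\Pi$, budget $\epsilon$, failure probability $\beta$.
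> 2. For each $M\in\mathcal M$, set $\ell(M)\leftarrow\max_{M'\in\mathcal M}\sum_iT_{M',M}(z_i)$.
> 3. For each candidate $(\pi,u)\in\{(\pi,v_M^\pi):\pi\in\Pi,M\in\mathcal M\}$, with $\min\emptyset=\infty$, set
> $$\mathrm{pen}(\pi,u)\leftarrow\max\Big\{0,\ \ 3L-\min_{M:\,v_M^\pi<u}\ell(M),\ \ \max_{\pi'\in\Pi}\ \min_{M:\,v_M^{\pi'}\le u}\ell(M)-3L\Big\}.$$
> 4. **Output:** a candidate $(\widehat\pi,\widehat u)$ drawn with probability proportional to $e^{-\mathrm{pen}/2}$.

**Algorithmic design.** A candidate $(\pi,u)$ claims that $\pi$ has value at least $u$. The second entry of the penalty is large if a plausible model contradicts this claim. The third is large if some policy safely supports a better claim. The level $3L$ exceeds the level $L$ that would suffice without privacy, and this extra pessimism absorbs the randomness of line 4.

The following theorem is proved in Appendix C.

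**Theorem 3.2.** *DP-PMT is $\epsilon$-DP at the expert level. Under Assumption 2.1, with probability at least $1-\beta$,*
$$v^{\widehat\pi}\ \ge\ \widehat u\ \ge\ \max_{\pi\in\Pi}\ \underline v^\pi(\epsilon_0,384L).\tag{4}$$

**Comparison to Sharma et al. (2024).** Their method releases trajectory prefixes that many experts are likely to produce. Bound (4) uses a different kind of consensus: the experts need only agree in refuting each harmful model, and they may do so in different parts of the state space. On the other hand, their method wraps any gradient-based learner. Ours needs a model class, and its running time is polynomial in $|\mathcal M|$ and $|\Pi|$, given the values $v^\pi_M$ and the integrals $\mathsf E_t$.

## 4 Results under partial coverage

We now make (4) explicit. The proof is in Appendix D.

**Theorem 4.1.** *There is an absolute constant $c_0$ such that, on the event (4), the following hold for every $\pi\in\Pi$.*

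*(i) With $C=C_0(\pi)$,*
$$v^\pi-v^{\widehat\pi}\lesssim\sqrt{\frac{CL}{mN}}+\frac{HCL}{\epsilon_0m}.$$

*(ii) For every $k$ with $c_0L/\epsilon_0\le k<m$, and with $C=C_k(\pi)$,*
$$v^\pi-v^{\widehat\pi}\lesssim\sqrt{\frac{CL}{mN}}+\frac{L}{\epsilon_0m}\sqrt{\frac{CC'}{N}}+\frac{HCL}{\epsilon_0mN}.$$
*Here $C'=m/k$ in general, and $C'=\min\{C,m/k\}$ if $\pi$ is optimal.*

**Comparison to the non-private counterpart.** The first term is the non-private rate for $mN$ trajectories, and it involves neither $H$ nor $\epsilon$. In (ii) it dominates once $k\gtrsim L/\epsilon_0^2$ and $mN\gtrsim H^2CL/\epsilon_0^2$. In that regime, the only effect of privacy is to replace $C_0$ by $C_k$.

**Comparison to group privacy.** Bound (ii) tends to zero as $N\to\infty$ with the experts fixed. So $O(L/\epsilon_0)$ experts with redundant coverage suffice for any target accuracy $\alpha$. The bound from group privacy requires $m$ to grow as $1/\alpha$.

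**Remark 4.2 (Infinite classes).** Suppose only that some $\widetilde M\in\mathcal M$ is within total variation $\beta/(mNH)$ of $M^\star$ at every $x$. Then $\sum_i\mathrm{TV}(\mathbb P_i^{M^\star},\mathbb P_i^{\widetilde M})\le\beta$, and values in the two models differ by at most $\beta/(mN)$. The integrand of $\mathsf D_{\epsilon_0}$ is 1-Lipschitz in each density, so replacing $M^\star$ by $\widetilde M$ changes $\mathcal D_{\epsilon_0}$ by at most 2. Apply Theorem 3.2 to $\widetilde M$ and Lemma D.1 to $M^\star$. This gives the bounds of Theorem 4.1 with probability $1-2\beta$, so $|\mathcal M|$ may be a covering number.

## 5 Tightness of the bounds

Both results of this section are proved in Appendix E.

**Theorem 5.1 (Minimax lower bound).** *Let $m\ge2$, $N\ge1$, $H\ge3$, $S\ge64$ and $0\le k\le m/4$ be integers. Let $C\ge8$ and $0\le\delta\le\epsilon e^{-S/8}$. There are classes with $|\mathcal M|=|\Pi|=2^S$ for which the following holds. For every $(\epsilon,\delta)$-DP algorithm, there are $M^\star\in\mathcal M$, an optimal $\pi^\star\in\Pi$, and Markov experts with $C_k(\pi^\star)\le C$ such that, with probability greater than $1/2$,*
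$$v^{\pi^\star}-v^{\widehat\pi}\gtrsim\min\Big\{1,\ \sqrt{\frac{CS}{mN}}+\frac S{\epsilon m}\sqrt{\frac{C\min\{C,m/k\}}N}+\frac{HCS}{\epsilon mN}+\mathbf 1\Big\{k\le\frac S{64\epsilon}\Big\}\frac{HCS}{\epsilon m}\Big\}.$$
*The algorithm may output any policy, including one outside $\Pi$.*

For constant $\beta$ we have $L\asymp S$, so Theorems 4.1 and 5.1 give Table 1. Without privacy, pooled coverage is enough for consistency as $N\to\infty$. With expert-level privacy it is not.

**Theorem 5.2 (Instance-wise lower bound).** *Fix $\mathcal M$, the experts' policies, a policy $\pi$, and $\beta\le1/32$. Consider an $\epsilon$-DP algorithm, which may depend on all of these. Suppose that under each $M\in\mathcal M$ its output satisfies $\widehat u\le v_M^\pi$ with probability at least $1-\beta$. Then under every $M^\star\in\mathcal M$, with probability at least $2\beta$,*
$$\widehat u\le\underline v^\pi\Big(\epsilon,\ \frac18\log\frac1{32\beta}\Big).$$

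When $\beta\le\min\{1/64,1/(|\Pi||\mathcal M|)\}$, this radius is within a constant factor of the radius in (4).

## 6 Conclusion and future work

We characterized the cost of expert-level privacy in offline RL with a realizable model class. It is governed by how many experts can be removed without losing coverage.

Several questions remain. Our bounds differ by a factor $\log(2/\epsilon)$ in the privacy terms and in the location of the transition. For $\delta$ larger than Theorem 5.1 allows, approximate DP may improve the dependence on $L$. We have also not given an algorithm that is efficient for large classes, or one that uses only value-function approximation.

## References

- J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.
- H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.
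- B. Balle, M. Gomrokchi, D. Precup. Differentially private policy evaluation. ICML, 2016.
- Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. Inventiones Mathematicae, 2017.
- M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.
- C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.
- R. Cummings, V. Feldman, A. McMillan, K. Talwar. Mean estimation with user-level privacy under data heterogeneity. NeurIPS, 2022.
- B. Davis. On the integrability of the martingale square function. Israel Journal of Mathematics, 1970.
- J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS, 2022.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
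- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. NeurIPS, 2023.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- Y. He, X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049, 2026.
- N. Kallus, M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. JMLR, 2020.
- G. Kamath, M. Majid, A. Moitra, A. Mouzakis, J. Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612, 2026.
- D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS, 2021.
- Y. Liu, A. T. Suresh, F. Yu, S. Kumar, M. Riley. Learning discrete distributions: user vs item-level privacy. NeurIPS, 2020.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
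- D. Qiao, Y.-X. Wang. Offline reinforcement learning with differential privacy. arXiv:2206.00810, 2022.
- A. Rio, M. Barlier, I. Colin, A. Thomas. Differentially private deep model-based reinforcement learning. arXiv:2402.05525, 2024.
- N. Sharma, V. Vinod, A. Thakurta, A. Agarwal, B. Balle, C. Dann, A. Raghuveer. Preserving expert-level privacy in offline reinforcement learning. arXiv:2411.13598, 2024.
- M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.
- Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. ICLR, 2025.
- J. Woo, L. Shi, G. Joshi, Y. Chi. Federated offline reinforcement learning: collaborative single-policy coverage suffices. ICML, 2024.
- T. Xie, P. Thomas, G. Miklau. Privacy preserving off-policy evaluation. arXiv:1902.00174, 2019.

## Appendix A. Notation List

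| Symbol | Meaning |
|---|---|
| $m$, $N$ | Number of experts, and of trajectories per expert |
| $L$ | $\log(2\lvert\Pi\rvert\lvert\mathcal M\rvert/\beta)$ |
| $\epsilon_0$ | $\epsilon/\lceil2\log_2(4/\epsilon)\rceil$ |
| $C_k(\pi)$ | Concentrability after removing any $k$ experts |
| $\mathsf D_b$, $\mathcal D_b$ | Private divergence, and its sum over experts |
| $\mathsf h^2(P,P')$ | $\int(\sqrt{dP}-\sqrt{dP'})^2$ |

## Appendix B. Extended related work

**User-level DP.** For identically distributed users, privacy costs of order $1/(\epsilon m\sqrt N)$ are well known (Liu et al., 2020; Levy et al., 2021; Ghazi et al., 2023; Kamath et al., 2026). The closest of these results is the hypothesis selection algorithm of Ghazi et al., which uses clipped pairwise scores. There, a hypothesis determines the law of each user's data. In our problem it does not. Cummings et al. (2022) study mean estimation with heterogeneous users.

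**RL with many agents or general classes.** Woo et al. (2024) show that pooled coverage suffices for non-private federated offline RL. He and Zhou (2026) study online RL with general function approximation under joint DP.

**Tools we borrow.** The divergence $\mathsf D_b$ and Theorem 5.2 adapt the characterization of private simple testing by Canonne et al. (2019). Selection through bounded pairwise tests follows Baraud et al. (2017) and Bun et al. (2019). Truncating and compensating martingale increments is a classical device (Davis, 1970).

Line 4 of Algorithm 1 is the exponential mechanism (McSherry and Talwar, 2007), with a score in the style of inverse sensitivity (Asi and Duchi, 2020; Fang et al., 2022). Appendix D uses importance-weighted Bellman residuals (Kallus and Uehara, 2020) and Hellinger–variance arguments like those of Foster et al. (2024) and Wang et al. (2025). Appendix E uses packing and coupling (Hardt and Talwar, 2010; Acharya et al., 2021).

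## Appendix C. Proof of Theorem 3.2

### C.1 Proof sketch

Under the even mixture of two hypotheses, $W_t$ and $U_t^b$ are martingales, whatever the expert does. Their covariance is the mean of $U^b_n$ under the first hypothesis. We show that it dominates both the variance of $U^b_n$ and the signal available at scale $b$. Summing over scales gives an exponential moment bound, from which valid pessimism follows.

### C.2 Proof of the privacy guarantee

On any record, the increments in (2) have size at most $2b$, and they stop once $|U^b|\ge b$. Hence $|U^b_n|\le3b$ and $|T_{M,M'}|\le3J\epsilon_0/8=3\epsilon/8$.

Changing one record therefore moves each $\ell(M)$, and each finite penalty, by at most $\epsilon$. Whether a penalty is infinite does not depend on the data, and a candidate with the largest $u$ has finite penalty. So each weight in line 4, and the sum of the weights, changes by a factor of at most $e^{\epsilon/2}$. This proves $\epsilon$-DP.

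### C.3 Proof of the learning bound

#### C.3.1 Utility of the tests

Fix an expert and two models $M,M'$. Let $\mathbb P,\mathbb P'$ be the corresponding laws of her record, and put $R=(\mathbb P+\mathbb P')/2$.

The conditional law of $x_t$ given the past is the same under both models, so it cancels from the likelihood ratio. Hence $d\mathbb P/dR=1+W_n$. By Bayes' rule, (1) is the conditional law of $y_t$ under $R$, given $x_t$ and the past. Direct integration gives $\mathsf E_t\Delta_t=0$. Thus $W_t$ and $U_t^b$ are mean-zero martingales under $R$. Write $W=W_n$.

**Lemma C.1.** *Let $U=U_n^b$ and $\kappa_b=\mathbb E_{\mathbb P}U$. Then $\mathbb E_RU^2\le\kappa_b$ and $\mathbb E_R\min\{W^2,b^2\}\le4\kappa_b$.*

*Proof.* Let $A_t=\mathbf 1\{|U_{t-1}^b|<b\}$. Martingale increments are orthogonal, and $c_t\Delta_t=c_t^2+b|\Delta_t-c_t|$. Therefore
$$\kappa_b=\mathbb E_R[UW]=\mathbb E_R\sum_tA_tc_t\Delta_t=\underbrace{\mathbb E_R\sum_tA_tc_t^2}_{\kappa'}+\underbrace{b\,\mathbb E_R\sum_tA_t|\Delta_t-c_t|}_{\kappa''}.$$
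Orthogonality also gives $\mathbb E_RU^2\le\kappa'$, which proves the first claim.

Let $\widetilde W=\sum_tA_t\Delta_t$. Since $\mathsf E_t\Delta_t=0$,
$$\widetilde W-U=\sum_tA_t\big[(\Delta_t-c_t)-\mathsf E_t(\Delta_t-c_t)\big],$$
so $\mathbb E_R|\widetilde W-U|\le2\kappa''/b$. We claim that, pointwise,
$$\min\{W^2,b^2\}\le U^2+2b|\widetilde W-U|.$$
This is clear if $|U|\ge b$. Otherwise every $A_t$ equals 1, so $\widetilde W=W$, and the claim holds because $w\mapsto\min\{w^2,b^2\}$ is $2b$-Lipschitz. Taking expectations gives the bound $\kappa'+4\kappa''\le4\kappa_b$. ∎

**Lemma C.2.** *For every behavior policy, $\mathbb E_{\mathbb P}\,e^{-T_{M,M'}}\le\exp\big(-\mathsf D_{\epsilon_0}(\mathbb P,\mathbb P')/64\big)$.*

*Proof.* Write $T=T_{M,M'}$ and $\bar T=\mathbb E_{\mathbb P}T=\frac{\epsilon_0}8\sum_j\kappa_{b_j}/b_j$. Since $\sum_j1/b_j\le2/\epsilon_0$, Cauchy–Schwarz gives
$$T^2\le\frac{\epsilon_0}{32}\sum_j\frac{(U_n^{b_j})^2}{b_j}.$$
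As $\mathbb P\le2R$, Lemma C.1 yields $\mathbb E_{\mathbb P}T^2\le\bar T/2$. Since $|T|\le1$, we have $e^{-T}\le1-T+T^2$, and so $\mathbb E_{\mathbb P}e^{-T}\le e^{-\bar T/2}$.

By Lemma C.1 again,
$$\bar T\ge\frac1{32}\,\mathbb E_R\Big[\epsilon_0\sum_j\min\{W^2/b_j,\,b_j\}\Big].$$
If $|W|\le\epsilon_0$, the term $j=0$ makes the bracket at least $W^2$. Otherwise $b_j\le|W|\le b_{j+1}$ for some $j\le J-2$. Those two terms make the bracket at least $\epsilon_0(b_j+W^2/(2b_j))\ge\epsilon_0|W|$. Hence $\bar T\ge\mathsf D_{\epsilon_0}(\mathbb P,\mathbb P')/32$. ∎

#### C.3.2 Validity of the pessimism

Apply Lemma C.2, independence of the experts, Markov's inequality and a union bound. With probability at least $1-\beta/2$,
$$\sum_iT_{M^\star,M}(z_i)\ge\mathcal D_{\epsilon_0}(M)/64-L\qquad\text{for all }M\in\mathcal M.$$
Swapping the two models negates $W_t$ and preserves (1), so $T_{M,M'}=-T_{M',M}$. On the above event, therefore,
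$$\ell(M^\star)\le L,\qquad \ell(M)\ge\mathcal D_{\epsilon_0}(M)/64-L\quad\text{for all }M.\tag{5}$$

### C.4 Putting everything together

Assume (5), and let
$$u_0=\max_{\pi\in\Pi}\ \min_{M:\,\ell(M)\le3L}v_M^\pi,$$
attained at $\pi_0$. Every model with $v_M^{\pi_0}<u_0$ has $\ell(M)>3L$. Every $\pi'$ has a model with $v_M^{\pi'}\le u_0$ and $\ell(M)\le3L$. So $(\pi_0,u_0)$ is a candidate with penalty zero.

It follows that the output has penalty at least $2L$ with probability at most $|\Pi||\mathcal M|e^{-L}=\beta/2$. Suppose its penalty is below $2L$.

- Every model with $v_M^{\widehat\pi}<\widehat u$ has $\ell(M)>L$. By (5), $M^\star$ is not such a model, so $v^{\widehat\pi}\ge\widehat u$.
- Every $\pi\in\Pi$ has a model with $v_M^\pi\le\widehat u$ and $\ell(M)<5L$. By (5), this model has $\mathcal D_{\epsilon_0}(M)\le384L$.

Together these give (4). ∎

## Appendix D. Proof of Theorem 4.1

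### D.1 Proof sketch

We write $v^\pi-v_M^\pi$ as an average over experts of the mean of one weighted Bellman residual. Lemma F.1 bounds each mean through that expert's private divergence and the variance of the residual. Trimming removes the few experts whose divergence is too large for the lemma.

**Lemma D.1.** *Let $b\le1/4$, let $M$ be any model with $\mathcal D_b(M)\le\Gamma$, and put $K=\Gamma/b$. For every Markov policy $\pi$:*

*(i) With $C=C_0(\pi)$,*
$$v^\pi-v_M^\pi\lesssim\sqrt{\frac{C\Gamma}{mN}}+\frac{HCK}m.$$

*(ii) If $64K\le k<m$, then with $C=C_k(\pi)$ and $C'$ as in Theorem 4.1,*
$$v^\pi-v_M^\pi\lesssim\sqrt{\frac{C\Gamma}{mN}}+\frac Km\sqrt{\frac{CC'}N}+\frac{HCK}{mN}.$$

Theorem 4.1 follows from (4) and this lemma with $b=\epsilon_0$ and $\Gamma=384L$. The rest of this appendix proves the lemma. We may assume $C<\infty$.

### D.2 Some preparation

Let $\mathsf D_i=\mathsf D_b(\mathbb P_i^{M^\star},\mathbb P_i^M)$ and $\rho_i=\mathsf D_i/b$, so that $\sum_i\rho_i\le K$.

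- In case (i), put $I=[m]$ and $N_0=1$.
- In case (ii), obtain $I$ by deleting the $k$ experts with the largest $\rho_i$, and put $N_0=N$. Then $\rho_i\le K/k\le1/64$ for $i\in I$.

Let $\mathsf h_i$ be the Hellinger distance between the laws of one trajectory of expert $i$ under $M^\star$ and $M$. In both cases, Lemma F.1(a) gives $\mathsf h_i^2\le4\rho_i/N_0$ for $i\in I$. Set
$$\zeta=\frac{HCK}{mN_0}.$$

Write $\mathbb E^\pi$ and $\mathbb E_i$ for expectations over one trajectory of $\pi$ and of $\mu_i$ in $M^\star$. Write $\mathbb E_i'$ for $\mu_i$ in $M$. Let $w_h\in[0,C]$ be the density of $d_h^\pi$ with respect to $\frac1m\sum_{i\in I}d_h^{\mu_i}$. For every bounded $\psi$,
$$\frac1m\sum_{i\in I}\mathbb E_i[w_h(x_h)\psi(x_h,y_h)]=\mathbb E^\pi\psi(x_h,y_h).\tag{6}$$

Let $V_h,Q_h$ and $V_h',Q_h'$ be the value functions of $\pi$ in $M^\star$ and $M$, respectively. All are zero at step $H+1$. Define the residuals
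$$\xi_h=r_h+V_{h+1}(s_{h+1})-Q_h(x_h),\qquad \xi_h'=r_h+V'_{h+1}(s_{h+1})-Q'_h(x_h).$$
Both are bounded by 2 in absolute value. They have conditional mean zero in $M^\star$ and $M$, respectively.

### D.3 Bounding the variances

**Step 1: one-step errors.** Let $\mathsf h(x)=\mathsf h(P^{M^\star}(\cdot\mid x),P^M(\cdot\mid x))$. Consider the hybrid law of $(x_h,y_h)$ in which $x_h$ is generated by expert $i$ in $M^\star$ and $y_h\sim P^M(\cdot\mid x_h)$.

By data processing, the hybrid law and the law under $M^\star$ are both within Hellinger distance $\mathsf h_i$ of the law under $M$. The triangle inequality gives $\mathbb E_i\mathsf h^2(x_h)\le4\mathsf h_i^2$. By (6),
$$\mathbb E^\pi\sum_h\mathsf h^2(x_h)\le16\zeta.\tag{7}$$

**Step 2: the two residuals are close.** Fix $h$ and $x$, and let $\mathbb E$ denote $\mathbb E^\pi$ started from $x_h=x$. Put $e_t=\mathbb E[\xi_t'\mid x_t]$ and
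$$Z=\mathbb E\sum_{t\ge h}\mathsf h^2(x_t),\qquad \Sigma=\mathbb E\sum_{t\ge h}\xi_t'^2,\qquad \mathcal E=\mathbb E\sum_{t\ge h}|e_t|.$$
For densities $p,p'$ we have $p-p'=2\sqrt p(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$. Since $\xi'_t$ has mean zero in $M$, this gives
$$|e_t|\le2\,\mathsf h(x_t)\,\mathbb E[\xi_t'^2\mid x_t]^{1/2}+2\,\mathsf h^2(x_t).$$
By Cauchy–Schwarz, $\mathcal E\le2\sqrt{\Sigma Z}+2Z$.

Let $X_t=\sum_{h\le l<t}r_l+Q_t'(x_t)\in[0,2]$. Given the trajectory through $y_t$, the mean of $X_{t+1}$ is $X_t+\xi_t'$. By Jensen's inequality,
$$\mathbb EX_{t+1}^2\ge\mathbb EX_t^2+\mathbb E\xi_t'^2-4\,\mathbb E|e_t|.$$
Summing over $t$ and using $X_{H+1}\le1$ gives $\Sigma\le1+4\mathcal E$. Hence
$$\mathcal E\le2\sqrt Z+4\sqrt{\mathcal EZ}+2Z\le2\sqrt Z+\mathcal E/2+10Z,$$
so $\mathcal E\le4\sqrt Z+20Z$.

Telescoping gives $Q_h(x)-Q_h'(x)=\mathbb E\sum_{t\ge h}e_t$. Therefore
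$$|Q_h(x)-Q_h'(x)|\le\min\{1,\mathcal E\}\le24\sqrt Z.$$
By (7), $\mathbb E^\pi(Q_h-Q_h')^2(x_h)\lesssim\zeta$ for every $h$. Jensen's inequality gives the same bound for $V_h-V_h'$. We conclude that
$$\mathbb E^\pi\sum_h(\xi_h'-\xi_h)^2\lesssim H\zeta.\tag{8}$$

**Step 3: total variance.** We claim that
$$\mathbb E^\pi\sum_h\xi_h^2\le1,\qquad\text{and}\qquad \mathbb E_i\sum_h\xi_h^2\le1\ \text{ if }\pi\text{ is optimal}.\tag{9}$$
Let $Y_h=\sum_{l<h}r_l+V_h(s_h)$ and $\bar Y_h=\sum_{l<h}r_l+Q_h(x_h)$. Each is the conditional mean return of a policy that switches to $\pi$, so both lie in $[0,1]$.

In both cases of (9), $\mathbb E(1-\bar Y_h)^2\ge\mathbb E(1-Y_h)^2$. In the first case this is Jensen's inequality, and in the second it follows from $\bar Y_h\le Y_h$. Since $Y_{h+1}=\bar Y_h+\xi_h$,
$$\mathbb E(1-Y_{h+1})^2\ge\mathbb E(1-Y_h)^2+\mathbb E\xi_h^2.$$
Summing over $h$ proves (9).

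### D.4 Putting everything together

Let $g=\sum_hw_h(x_h)\xi_h'$, so that $|g|\le2CH$. By telescoping and (6),
$$v^\pi-v_M^\pi=\mathbb E^\pi\sum_h\xi_h'=\frac1m\sum_{i\in I}\mathbb E_ig.\tag{10}$$

In $M$, the terms of $g$ are martingale differences. So $\mathbb E_i'g=0$ and $\mathbb E_i'g^2=\mathbb E_i'G$, where $G=\sum_hw_h^2\xi_h'^2\le4C^2H$. The triangle inequality for square roots of densities gives
$$(\mathbb E_i'G)^{1/2}\le(\mathbb E_iG)^{1/2}+2C\sqrt H\,\mathsf h_i.$$
By Minkowski's inequality, $(\mathbb E_i'g^2)^{1/2}\le\sigma_i+\gamma_i$, where
$$\sigma_i^2=\mathbb E_i\sum_hw_h^2\xi_h^2,\qquad \gamma_i=\Big(\mathbb E_i\sum_hw_h^2(\xi_h'-\xi_h)^2\Big)^{1/2}+2C\sqrt H\,\mathsf h_i.$$
From $w_h^2\le Cw_h$, (6), (8), (9) and the bound on $\mathsf h_i$,
$$\frac1m\sum_{i\in I}\sigma_i^2\le C,\qquad \frac1m\sum_{i\in I}\gamma_i^2\lesssim CH\zeta.\tag{11}$$

If $\rho_i\le1/64$, apply Lemma F.1(b) and note that $\sqrt{\mathsf D_i}+\rho_i\le2\sqrt{\rho_i}$. If $\rho_i>1/64$, which occurs only in case (i), use $|g|\le128CH\rho_i$. Either way, for $i\in I$,
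$$|\mathbb E_ig|\lesssim\sigma_i\sqrt{\frac{\mathsf D_i}N}+\frac{\sigma_i\rho_i}{\sqrt N}+\gamma_i\sqrt{\frac{\rho_i}{N_0}}+\frac{CH\rho_i}{N_0}.$$

Substitute this into (10). By Cauchy–Schwarz and (11), the first term contributes at most $\sqrt{C\Gamma/(mN)}$. The third contributes $O\big(\sqrt{CH\zeta\cdot K/(mN_0)}\big)=O(\zeta)$, and the fourth contributes at most $\zeta$. It remains to bound the second term.

- In case (i), $\sigma_i\le2C\sqrt H$, so it contributes at most $2\zeta$.
- In case (ii), $\sum_{i\in I}\rho_i^2\le K^2/k$. By (11), it contributes at most $\frac Km\sqrt{C(m/k)/N}$.
- If $\pi$ is optimal, then $\sigma_i\le C$ by (9), so it also contributes at most $\frac Km\sqrt{C^2/N}$.

This proves Lemma D.1. ∎

## Appendix E. Proofs of Theorems 5.1 and 5.2

### E.1 The hard instances

The construction has four parameters: a number of rounds $\nu\le(H-1)/2$, a signal $\eta\in(0,1]$, a probability $q\in(0,1]$, and an integer $k'$ with $\max\{1,2k\}\le k'\le m/2$. Put
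$$p=\min\Big\{\frac{Ck'q}{4m},\frac1{2\nu}\Big\}.$$

**Models.** The models are indexed by $\theta\in\{\pm1\}^S$. The states are *hub*, *idle*, an absorbing state *dead*, and tests $1,\dots,S$. The actions are $+1$, $-1$ and *quit*. An episode starts at the hub and has $\nu$ rounds of two steps each.

- At the hub, $+1$ leads to a uniformly random test with probability $p$, and to idle otherwise. Action $-1$ always leads to a uniformly random test. Quitting leads to dead.
- Idle returns to the hub.
- At test $j$, action $a\in\{\pm1\}$ returns to the hub with probability $(1+\eta a\theta_j)/2$ and leads to dead otherwise. Quitting leads to dead.

The only reward is 1, for being at the hub at step $2\nu+1$. After that step every state leads to dead, as do all unreachable step-state pairs.

The policy $\pi_\theta$ that plays $\theta_j$ at test $j$ and $+1$ elsewhere is optimal. Its value at the hub is at least $(1-p)^\nu\ge1/2$ at each of the steps $1,3,\dots,2\nu+1$. Let $\Pi=\{\pi_\theta\}$.

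**Experts.** There are $m-k'$ *generalists*, who quit at tests and play $+1$ elsewhere. The law of their records does not depend on $\theta$.

The other $k'$ experts are *specialists*. At step 1 they play $-1$ with probability $q$ and quit otherwise. We use two variants.

- *Variant I* has $\nu=1$. Specialists play a uniform sign at tests.
- *Variant II* has $\eta=1$ and $\nu=\lfloor(H-1)/2\rfloor\ge H/4$. Specialists play $\theta_j$ at test $j$, and play $-1$ at the hub in all later rounds.

**Coverage.** After any $k$ experts are removed, at least $m/4$ generalists and $k'/2$ specialists remain.

A generalist is never tested with probability at least $1/2$, and she is dead at least as often as $\pi_\theta$. So outside the tests her occupancy is at least half that of $\pi_\theta$, which suffices because $C\ge8$.

At each pair $(j,\theta_j)$, the occupancy of $\pi_\theta$ is at most $p/S$, and that of a specialist is at least $q/(2S)$. By the choice of $p$, we obtain $C_k(\pi_\theta)\le C$.

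**Lemma E.1.** *Let $\alpha=\eta\nu p/16$. Any fixed policy has sub-optimality at most $\alpha$ for at most a fraction $e^{-S/8}$ of the $\theta$.*

*Proof.* Let $\omega$ be the probability that the policy quits at the hub or reaches a test during the $\nu$ rounds. Then $\omega\ge1-(1-p)^\nu\ge\nu p/2$.

Let $\omega_{j,a}$ be the probability that its first test is $j$ and that it plays $a$ there. These numbers and $\omega$ do not depend on $\theta$, and $\omega_{j,+1}+\omega_{j,-1}\le\omega/S$.

Sub-optimality is the expected sum of the nonnegative gaps $V^{\pi_\theta}_h-Q^{\pi_\theta}_h$ along the trajectory. Quitting at the hub has gap at least $\eta/2$, and so does any action other than $\theta_j$ at test $j$. Hence the sub-optimality is at least
$$\frac\eta2\Big(\omega-\sum_j\omega_{j,\theta_j}\Big).$$
If this is at most $\alpha$, then $\sum_j\omega_{j,\theta_j}\ge3\omega/4$. For uniform $\theta$, the sum has independent terms in $[0,\omega/S]$ and mean at most $\omega/2$. Hoeffding's inequality bounds the probability by $e^{-S/8}$. ∎

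### E.2 Proof of Theorem 5.1

We compare each instance with a reference data law $\mathbb P_0$ that does not depend on $\theta$.

- In Variant I, obtain $\mathbb P_0$ by setting $\eta=0$. One specialist trajectory has $\chi^2$-divergence $q\eta^2$ from its reference. By Pinsker's inequality, a specialist's record is within total variation $\eta\sqrt{Nq}$ of its reference.
- In Variant II, obtain $\mathbb P_0$ by letting the specialists always quit. A specialist's record is within total variation $\min\{1,Nq\}$ of its reference.

Let $\varphi_\theta$ be the probability, as a function of the dataset, that the output is $\alpha$-optimal for $\theta$. By Lemma E.1, some $\theta$ has $\mathbb E_0\varphi_\theta\le e^{-S/8}$.

Suppose that either the $\chi^2$-divergences of the trajectories sum to at most $S/16$, or the total variation distances of the records sum to at most $S/(32\epsilon)$. Then Lemma F.2 gives
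$$(\mathbb E_\theta\varphi_\theta)^2\le2e^{-S/8}e^{S/16}<1/4.$$
So with probability greater than $1/2$, the sub-optimality exceeds
$$\alpha=\frac\eta{16}\min\Big\{\frac{Ck'q\nu}{4m},\frac12\Big\}.$$

We now choose the parameters in four ways, one for each term of the theorem.

1. Use Variant I with $k'=\lfloor m/2\rfloor$, $q=8/C$ and $\eta=\min\{1,\sqrt{CS/(64mN)}\}$. The $\chi^2$ sum is $k'Nq\eta^2\le S/16$, and $\alpha=\eta/32$.

2. For $k\ge1$, use Variant I with $k'=\max\{2k,\lceil m/C\rceil\}$, $q=m/(Ck')$ and
$$\eta=\min\Big\{1,\frac S{32\epsilon}\sqrt{\frac C{Nmk'}}\Big\}.$$
The total variation sum is at most $k'\eta\sqrt{Nq}\le S/(32\epsilon)$, and $\alpha=\eta/64$. Since $k'\le2\max\{k,m/C\}$, this gives the second term. For $k=0$, the second term is dominated by the fourth.

3. Use Variant II with $k'=\lfloor m/2\rfloor$ and $q=\min\{1,S/(32\epsilon k'N)\}$. The total variation sum is at most $k'Nq\le S/(32\epsilon)$, and $\alpha\gtrsim\min\{1,HCS/(\epsilon mN)\}$.

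4. For $k\le S/(64\epsilon)$, use Variant II with $q=1$ and $k'=\min\{\lfloor m/2\rfloor,\lfloor S/(32\epsilon)\rfloor\}$. The total variation sum is at most $k'\le S/(32\epsilon)$, and $\alpha\gtrsim\min\{1,HCS/(\epsilon m)\}$.

Taking the choice with the largest $\alpha$ proves the theorem. ∎

### E.3 Proof of Theorem 5.2

Let $M$ attain the pessimistic value in the statement. For expert $i$, let $R_i,W_i$ be as in Definition 2.4 for the pair $(\mathbb P_i^M,\mathbb P_i^{M^\star})$.

Put $b=\epsilon/4$, let $c_i$ be $W_i$ clipped to $[-b,b]$, and let $f_i=c_i-\mathbb E_{R_i}c_i$. Since $|f_i|\le1/2$, the measure $R_i'=(1+f_i)R_i$ is a probability law. It satisfies
$$\chi^2(R_i\|R_i')=\mathbb E_{R_i}\frac{f_i^2}{1+f_i}\le2\,\mathbb E_{R_i}c_i^2,\qquad \mathrm{TV}(R_i',\mathbb P_i^M)=\tfrac12\mathbb E_{R_i}|W_i-f_i|\le\mathbb E_{R_i}|W_i-c_i|.$$
Moreover,
$$4c_i^2+2\epsilon|W_i-c_i|\le8c_iW_i\le8\min\{W_i^2,\epsilon|W_i|\}.$$

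Let $R=\bigotimes_iR_i$. Apply Lemma F.2(a) to pass from $R$ to $\bigotimes_iR_i'$, and then Lemma F.2(b) to pass to $M$. For the probability $\varphi$ of any output event, this gives
$$\mathbb E_M\varphi\ge(\mathbb E_R\varphi)^4e^{-8\mathcal D_\epsilon(M)}\ge32\beta\,(\mathbb E_R\varphi)^4.$$
By symmetry, $\mathbb E_{M^\star}\varphi$ obeys the same lower bound.

If the event $\{\widehat u>v_M^\pi\}$ had probability at least $1/2$ under $R$, it would have probability at least $2\beta$ under $M$, contrary to the hypothesis. So its complement has probability at least $1/2$ under $R$, and hence at least $2\beta$ under $M^\star$. ∎

## Appendix F. Assisting technical lemmas

**Lemma F.1 (A Bernstein-type inequality for the private divergence).** *Let $b\le1/4$, $\mathsf D=\mathsf D_b(P^{\otimes N},P'^{\otimes N})$ and $\rho=\mathsf D/b$.*

*(a) We have $\mathsf h^2(P,P')\le2\rho$. If $\rho\le1/2$, then $\mathsf h^2(P,P')\le4\rho/N$.*

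*(b) Suppose $\rho\le1/64$, $|g|\le B$, $\mathbb E_{P'}g=0$ and $\mathbb E_{P'}g^2\le\sigma^2$. Then*
$$|\mathbb E_Pg|\lesssim\frac{\sigma(\sqrt{\mathsf D}+\rho)}{\sqrt N}+\frac{B\rho}N.$$

*Proof.* Let $R,W$ refer to the two product laws. Since $\min\{W^2,b|W|\}\ge bW^2$, we have $\mathbb E_RW^2\le\rho$.

(a) The Hellinger affinity is multiplicative over products, so
$$\big(1-\mathsf h^2(P,P')/2\big)^N=\mathbb E_R\sqrt{1-W^2}\ge1-\rho.$$
The first claim follows at once. The second follows from $1-\rho\ge e^{-2\rho}$ for $\rho\le1/2$.

(b) We may assume $\rho,\sigma,B>0$. Let $0<t\le t_0:=1/\max\{B,\sigma\sqrt{2N}\}$, and define the complex function
$$f=\sqrt{1-t^2g^2}+\mathrm i\,tg,\qquad |f|=1.$$
Put $\lambda=\mathbb E_Pf$ and $\lambda'=\mathbb E_{P'}f$. Then $\lambda'$ is real and lies in $[1-t^2\sigma^2,1]$, so $\lambda'^n\ge1/2$ for $n\le N$.

The product laws are at total variation distance $\mathbb E_R|W|\le\sqrt\rho\le1/8$. Integrating the product of $f$ over the first $n$ coordinates gives $|\lambda^n-\lambda'^n|\le1/4$. Hence $|(\lambda/\lambda')^n-1|\le1/2$ for all $n\le N$. Since $\operatorname{Im}\lambda=t\,\mathbb E_Pg$,
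$$|\lambda^N-\lambda'^N|=\lambda'^N\,\Big|\frac\lambda{\lambda'}-1\Big|\,\Big|\sum_{n=0}^{N-1}\Big(\frac\lambda{\lambda'}\Big)^n\Big|\ge\frac{Nt}4|\mathbb E_Pg|.\tag{12}$$

Now let $F(\tau_1,\dots,\tau_N)=\frac b2\big(\prod_{n=1}^Nf(\tau_n)-1\big)$. Then $|F|\le b$ and
$$\mathbb E_{P'^{\otimes N}}|F|^2=\frac{b^2}2(1-\lambda'^N)\le\frac{b^2Nt^2\sigma^2}2.$$
Where $|W|>b$, we have $|WF|\le b|W|$. Where $|W|\le b$, we have $|WF|\le W^2+|F|^2/4$ and $dR\le2\,dP'^{\otimes N}$. Therefore
$$\frac b2|\lambda^N-\lambda'^N|=2\,|\mathbb E_R[WF]|\le2\mathsf D+\frac{b^2Nt^2\sigma^2}2.$$
Combining this with (12) gives
$$|\mathbb E_Pg|\le\frac{16\rho}{Nt}+4bt\sigma^2.$$
Taking $t=\min\{t_0,\,2\sigma^{-1}\sqrt{\rho/(bN)}\}$ completes the proof. ∎

**Lemma F.2 (Change of measure).** *Let $\mathbb P=\bigotimes_iP_i$ and $\mathbb P'=\bigotimes_iP_i'$, and let $\varphi$ take values in $[0,1]$.*

*(a) We have $(\mathbb E_{\mathbb P}\varphi)^2\le\mathbb E_{\mathbb P'}\varphi\cdot\exp\big(\sum_i\chi^2(P_i\|P_i')\big)$.*

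*(b) Suppose the coordinates are records and $\varphi$ is the probability of an output event of an $(\epsilon,\delta)$-DP algorithm. Then*
$$(\mathbb E_{\mathbb P}\varphi)^2\le\big(\mathbb E_{\mathbb P'}\varphi+\delta/\epsilon\big)\exp\Big(2\epsilon\sum_i\mathrm{TV}(P_i,P_i')\Big).$$

*Proof.* Part (a) follows from Cauchy–Schwarz, $\varphi^2\le\varphi$, and
$$\mathbb E_{\mathbb P'}(d\mathbb P/d\mathbb P')^2=\prod_i\big(1+\chi^2(P_i\|P_i')\big).$$

For (b), put $\bar\varphi=\varphi+\delta/(e^\epsilon-1)$. By DP, $\bar\varphi$ changes by a factor of at most $e^\epsilon$ between neighbors.

Couple $Z\sim\mathbb P$ and $Z'\sim\mathbb P'$ by independent maximal couplings of the coordinates, and let $X$ count the records in which they differ. Then
$$\varphi(Z)\le\sqrt{\varphi(Z)}\le e^{\epsilon X/2}\sqrt{\bar\varphi(Z')},\qquad \mathbb Ee^{\epsilon X}\le\exp\Big((e^\epsilon-1)\sum_i\mathrm{TV}(P_i,P_i')\Big).$$
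Cauchy–Schwarz and $\epsilon\le e^\epsilon-1\le2\epsilon$ give the claim. ∎
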